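# Exact disturbance margins of nominal MPC for tracking of nonholonomic robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Dai, Liu, Xia and Johansson designed a nominal robust model predictive control (MPC) scheme for head-point tracking with a differential-drive robot. The disturbance bound they certify decays with the prediction horizon. We keep their model and cost, remove their state constraints, and determine exactly how much the resulting controller tolerates when it optimizes globally over continuous-time inputs. The margin is a threshold on the sum of the reference speed bound and the disturbance bound. Below it, the error is ultimately bounded from every initial state. Above it, the error can diverge.

Let $a$ be the wheel speed limit. The margin equals the physical limit $a$ if the lateral error is weighted more than the longitudinal error, and it is zero if the lateral error is weighted less. For equal weights we give it in closed form for every horizon except one critical value. It lies between $a/\sqrt2$ and $a$, and it drops by more than $0.05a$ as the horizon increases through the critical value. These margins do not depend on the input weights or the sampling period. For equal weights and a reference speed bound below $a/\sqrt2$, the closed loop is globally input-to-state stable below the margin.

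*Key words:* Model predictive control; Inherent robustness; Nonholonomic systems; Bounded disturbances.

## 1 Introduction

A wheeled robot that follows a moving reference must share its limited wheel speed between advancing, turning and rejecting disturbances. MPC does this by optimization, and its simplest form predicts with the undisturbed model. A designer then needs to know how large a disturbance the controller withstands, and how this depends on the tuning.

One approach adds tightened constraints to the nominal prediction [2,3]. Sun et al. [1] developed it for a unicycle with a coupled input constraint, under the name nominal robust MPC (NRMPC). Their feasibility conditions (Lemmas 4 and 5 of the arXiv version) restrict the disturbance bound to $\eta\le r\exp(-aT)/T$. Here $T$ is the horizon and $r$ is a radius fixed by the terminal controller. Their second scheme, tube-MPC, confines the head velocity to a disc of radius $a/\sqrt2$. Event-triggered versions and other robustness constraints followed [4,5]. All of these conditions are sufficient ones.

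Another approach relies on inherent robustness. This can fail altogether [6], but under suitable hypotheses it holds for small disturbances [7,8]. Guarantees under large disturbances are studied in [9]. For nonholonomic robots, the choice of cost is known to decide whether a posture can be stabilized [10,11,12]. The trade-off between turning and advancing is understood for time-optimal motion [13] and for pursuit at a fixed distance [14]. These last two works describe what the robot can do, rather than what a given predictive controller does. To our knowledge, no exact disturbance margin was known for MPC of this robot.

This paper computes the margin for the cost of [1] without state constraints. Let $q_1$ and $q_2$ be the weights of the longitudinal and lateral errors, and let $\rho$ be half the wheelbase. For $q_1=q_2=q$, put

$$L=L(T)=\frac{aT}{\rho}\,\frac{1+qT}{1+2qT},\qquad f(z)=\frac{z}{\sqrt{1+z^2}}. \tag{1}$$

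We prove that there is a horizon $T_c$ with $2<L(T_c)\le3$ such that the margin is

$$\mu=\begin{cases}a,& q_1<q_2,\\ a\,f(L+1),& q_1=q_2,\ T<T_c,\\ a\,f(L-1),& q_1=q_2,\ T>T_c,\\ 0,& q_1>q_2.\end{cases} \tag{2}$$

Thus, as far as bounded tracking is concerned, the disturbance bound of [1] can be raised to the physical limit with any horizon. With equal weights, which are the ones simulated in [1], no finite horizon reaches this limit, and a longer horizon can be strictly less robust. For equal weights we also extend the regional input-to-state stability (ISS) of [1] to global ISS below the margin, under the same restriction on the reference speed.

Section 2 formulates the problem. Sections 3 and 4 treat unequal and equal weights. Section 5 evaluates the margin for the robot of [1], and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|z\|_P^2=z^{\mathrm T}Pz$, and $z_+=\max\{z,0\}$. $R(\theta)$ is the rotation by $\theta$, and $h(\theta)=[\cos\theta,\sin\theta]^{\mathrm T}$. The positive constants $C$ and $c_0$ may change from line to line. They never depend on the state or on the particular reference and disturbance signals.

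## 2 Problem formulation and preliminaries

### 2.1 Kinematics of the robot

The axle midpoint $p$, the heading $\theta$ and the head position $p_h$ satisfy

$$\dot p=v\,h(\theta)+d,\qquad \dot\theta=\omega,\qquad p_h=p+\rho\,h(\theta).$$

The input $u=[v,\omega]^{\mathrm T}$ lies in $\mathbb U=\{|v|+\rho|\omega|\le a\}$. The disturbance is measurable, with $\|d\|\le\eta$. The reference $p_r$ is the position of an undisturbed unicycle with input $[v_r,\omega_r]^{\mathrm T}\in\mathbb U$ and $|v_r|\le\bar v\le a$. We write $V=\bar v+\eta$.

### 2.2 Control objective

The tracking error is $e=p_r-p_h$. The state and input errors of the error dynamics in [1] are

$$p_{rf}=[x,y]^{\mathrm T}=R(-\theta)e,\qquad u_{rf}=R(-\theta)\dot p_r-[v,\rho\omega]^{\mathrm T}.$$

Fix positive definite matrices $Q=\mathrm{diag}\{q_1,q_2\}$ and $P=\mathrm{diag}\{p_1,p_2\}$, and a sampling period $0<\delta\le T$. At $t_k=k\delta$ the reference is known on $[t_k,t_k+T]$, and the controller solves the following problem.

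**Problem 1.** Starting from the measured state and setting $d=0$, minimize

$$J=\int_{t_k}^{t_k+T}\big(\|p_{rf}\|_Q^2+\|u_{rf}\|_P^2\big)\,dt+\tfrac12\|p_{rf}(t_k+T)\|^2$$

over measurable inputs with values in $\mathbb U$.

A minimizer exists because the dynamics are affine in $u$, the integrand is convex in $u$, and $\mathbb U$ is compact and convex. Any global minimizer is applied on $[t_k,t_{k+1}]$.

**Definition 1.** The controller has *margin* $\mu$ if both of the following hold.

(i) Whenever $V<\mu$, there is $C$ such that every closed-loop trajectory satisfies
$$\|e(t)\|\le\big(C\|e(0)\|-t\big)_++C,\qquad t\ge0. \tag{3}$$

(ii) Whenever $V>\mu$, and however ties between minimizers are broken, some initial state, reference and disturbance give $\|e(t)\|\to\infty$.

No controller has a margin above $a$. Indeed, a straight reference and a constant opposing disturbance separate $p_r$ from $p$ at a rate of at least $V-a$.

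**Remark 1.** Problem 1 is Problem 2 of [1] without its two state constraints. The terminal constraint of [1] makes that problem infeasible at large errors, so it has to be removed for a global statement. The divergent trajectories constructed below start at large errors and do not contradict the regional results of [1].

### 2.3 Preliminaries

In all proofs, length is measured in units of $\rho$ and time in units of $\rho/a$. This rescales $Q$ and $P$, leaves $L$ unchanged, and gives $a=\rho=1$. The set $\mathbb U$ then contains the disc of radius $1/\sqrt2$. Hence the undisturbed robot can realize every measurable head velocity of norm at most $1/\sqrt2$.

Write $p_r-p=Dn$, where $D$ is the distance, $n=h(\psi)$ and $n_\perp=h(\psi+\pi/2)$. The *bearing* is $\alpha=\theta-\psi$. Then $\big|\|e\|-D\big|\le1$ and

$$\dot D=-v\cos\alpha+n^{\mathrm T}(\dot p_r-d),\qquad 
\dot\alpha=\omega+\frac{v\sin\alpha-n_\perp^{\mathrm T}(\dot p_r-d)}{D}. \tag{4}$$

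A subscript $k$ denotes the value at $t_k$.

When discussing one instance of Problem 1, we reset $t_k$ to zero and let $D$, $n$, $\psi$ denote their initial values. The *planned bearing* is $\beta(t)=\theta(t)-\psi$. It differs from the actual bearing by $O(1/D)$ during the sampling interval. The planned progress of the head along $n$ is

$$Z(t)=\int_0^t(v\cos\beta-\omega\sin\beta)=\int_0^tv\cos\beta+\cos\beta(t)-\cos\beta(0). \tag{5}$$

Note that $|\dot Z|\le1$. Put $\kappa=2q_1$, $w(t)=1+\kappa(T-t)$, and

$$\Phi(u)=\kappa\int_0^TZ\,dt+Z(T)=\int_0^Tw\dot Z\,dt.$$

The predicted error is $Dn+\xi(t)$, where $\xi$ is bounded and $n^{\mathrm T}\xi+Z$ does not depend on $u$. Expanding the squares gives

$$J=J_0-D\,\Phi(u)+(q_2-q_1)\int_0^Ty^2dt+E(u),\qquad y=-D\sin\beta+O(1). \tag{6}$$

Here $J_0$ does not depend on $u$, and

$$E=\int_0^T\big(q_1\|\xi\|^2+\|u_{rf}\|_P^2\big)dt+\tfrac12\|\xi(T)\|^2.$$

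Both $E$ and the $L^\infty$ norm of its gradient with respect to $u$ are bounded independently of $D$.

The next two lemmas serve the two parts of Definition 1. Given $D_*>0$, a *run* is a maximal sequence of consecutive steps $k$ with $D_k\ge D_*$.

**Lemma 1.** *Let $V<1$, and let $N$ be a function of the state with $c_0D\le N\le D$. Suppose that in every run, all but at most $C$ steps satisfy $N_{k+1}\le N_k-c_0$. Then (3) holds.*

**Proof.** Since $|\dot D|\le2$, an exceptional step satisfies $N_{k+1}\le N_k/c_0+2\delta$. In a run that starts at distance $D$, the maximum of $N$ and the sum of its increases are therefore at most $C(D+1)$. So is the length of the run. A run that does not start at $t_0$ starts with $D\le D_*+2\delta$. Hence $\|e(t)\|\le C(\|e(0)\|+1)$ up to time $C(\|e(0)\|+1)$, and $\|e(t)\|\le C$ afterwards. Enlarging $C$ gives (3). ∎

**Lemma 2.** *Let $0<V'<V$ and let $D_*$ be large. A reference and a disturbance can be generated along the closed loop so that, as long as $D\ge D_*$, they are admissible and $\|\dot p_r-d-V'n\|\le C/D_*$.*

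**Proof.** Take $v_r=\bar vV'/V<1$ and $d=-(\eta V'/V)\,n$. Let the reference heading at time $t$ be $\psi((t-T)_+)$. The reference on $[t_k,t_k+T]$ is then determined at time $t_k$. Since $|\dot\psi|\le C/D_*$, its turning rate is at most $1-v_r$, and its heading is within $CT/D_*$ of $\psi(t)$. ∎

## 3 Unequal weights

If $q_1\ne q_2$, the term containing $y^2$ dominates (6). A distant robot then turns before it does anything else, and the sign of $q_2-q_1$ decides whether it turns along or across the line of sight.

**Theorem 1.** *For all $P$ and $0<\delta\le T$, the margin is*

*(i) $0$ if $q_1>q_2$;*

*(ii) $a$ if $q_1<q_2$.*

**Proof.** Let $\zeta$ be the distance of the bearing from $\pi/2+\pi\mathbb Z$ in case (i), and from $\pi\mathbb Z$ in case (ii). By (6), up to a term independent of $u$,

$$J/D^2=|q_2-q_1|\int_0^T\sin^2\zeta\,dt+O(1/D).$$

Every planned motion has $\zeta(t)\ge(\zeta(0)-t)_+$, and equality is attainable. By the Arzelà–Ascoli theorem, minimizers approach equality uniformly as $D\to\infty$. Thus, for any $0<\varepsilon<\delta/2$ and large $D_*$, the actual bearing in a run satisfies

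$$\zeta(t_k+t)\le(\zeta_k-t)_++\varepsilon,\qquad 0\le t\le\delta.$$

Consequently $\zeta_k\le\varepsilon$ after at most $1+\pi/\delta$ steps of the run. This inequality then persists, and $\zeta\le2\varepsilon$ between the sampling instants.

(i) Use Lemma 2, take $\varepsilon<V'/4$, and start far away with $\zeta=0$. By (4), $\dot D\ge V'-2\varepsilon-C/D_*>0$ in every step. Hence $D\to\infty$.

(ii) Let $V<1$ and consider a step with $\zeta_k\le\varepsilon$. From now on $\zeta(t)$ refers to the planned bearing. Compare the minimizer with the input that agrees with it up to time $t$, turns at full rate until $\zeta=0$ or the horizon ends, and then drives along $n$ at full speed. Since $D^2\zeta^2/5-C\le y^2\le2D^2\zeta^2+C$, (6) gives

$$D^2\int_t^T\zeta^2+D\int_t^T(1-\dot Z)\le C\big(D^2\zeta(t)^3+D\zeta(t)+1\big). \tag{7}$$

Let $\tau$ be the first time at which $\zeta\le D^{-1/2}$, with $\tau=T$ if there is none. For $t<\tau$, (7) shows that $K(t)=\int_t^\tau\zeta^2$ satisfies $K\le C\zeta^3$. Therefore

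$$\frac{d}{dt}K^{1/3}=-\frac{\zeta^2}{3K^{2/3}}\le-c_0,$$

and so $\tau\le CK(0)^{1/3}\le C\varepsilon$. If $\tau<T$, then (7) at $t=\tau$ gives $\int_\tau^T(1-\dot Z)\le CD^{-1/2}$. In either case $Z(\delta)\ge\delta-C(\varepsilon+D^{-1/2})$. By (4) and (5),

$$D_{k+1}-D_k\le-(1-V)\delta+C\big(\varepsilon+D_*^{-1/2}\big),$$

where $C$ is independent of $\varepsilon$. Choose $\varepsilon$ small and then $D_*$ large, and apply Lemma 1 with $N=D$. ∎

**Remark 2.** The tuning condition $p_iq_i<1/4$ of [1] is symmetric in the two weights, so it admits both cases of Theorem 1.

## 4 Equal weights

Let $q_1=q_2=q$. By (6), the behavior at large distance is governed by a problem with one state.

**Problem 2.** Given $\beta(0)$, maximize $\Phi(u)$ subject to $\dot\beta=\omega$ and $|v|+|\omega|\le1$.

A maximizer is called a *plan*. By reflection we may take $\beta(0)\in[0,\pi]$. The *angle* $\gamma$ of a bearing is its distance from $\pi\mathbb Z$. Since $w$ depends only on $T-t$, every tail of a plan is a plan for the remaining horizon.

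Put $W(t)=\int_t^Tw$ and $\ell=W/w$. Then $\ell(t)=L(T-t)$, and $L'(T)=\frac12(1+w(0)^{-2})>\frac12$. In particular, $\ell$ decreases strictly from $L$ to $0$. Define

$$\gamma_+=\operatorname{arccot}(L+1),\qquad \gamma_-=\operatorname{arccot}(L-1),$$

where $\gamma_-$ is used only for $L\ge2$. Then $\cos\gamma_\pm=f(L\pm1)$.

The gradient of $\Phi$ with respect to $(v,\omega)$ is

$$A=w\cos\beta,\qquad B(t)=-w(t)\sin\beta(t)-\int_t^Tw\,(v\sin\beta+\omega\cos\beta).$$

It follows that

$$\dot B=(\kappa+wv)\sin\beta,\qquad B(T)=-\sin\beta(T),\qquad \frac{\partial\Phi}{\partial\beta(0)}=B(0)+w(0)\sin\beta(0). \tag{8}$$

As $\mathbb U$ is convex, a plan maximizes $Av+B\omega$ over $\mathbb U$ almost everywhere. The maximum is $H=\max\{|A|,|B|\}$.

Five lemmas precede the main theorems. The first connects the two problems.

**Lemma 3.** *Let $u^j$ be minimizers of Problem 1 with $D^j\to\infty$. Along a subsequence, $u^j$ converges weakly to a plan, and $\beta^j$ converges uniformly to its bearing. Moreover, $u^j$ maximizes $A^jv+B^j\omega$ over $\mathbb U$ almost everywhere, where $(A^j,B^j)\to(A,B)$ in $L^\infty$.*

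**Proof.** The inputs form a weakly compact subset of $L^2$. Convergence of the initial bearings and weak convergence of the inputs imply convergence of $\Phi$ and uniform convergence of $\beta$, $A$ and $B$. By (6), $u^j$ maximizes $\Phi-E/D^j$, so the limit maximizes $\Phi$. Take $(A^j,B^j)$ to be the gradient of $\Phi-E/D^j$ at $u^j$. ∎

We call arcs with $u=(1,0)$ and $u=(-1,0)$ *straight*, and denote them by Fwd and Rev. Arcs with $u=(0,\pm1)$ are *spins*, denoted by $S_\pm$. The same arcs make up the time-optimal paths of Balkcom and Mason [13].

**Lemma 4.** *Every plan has the following properties.*

*(i) $w/\sqrt2\le H\le w$. In particular, $\gamma\le\pi/4$ on straight arcs.*

*(ii) The bearing stays in $[0,\pi]$. The plan consists of consecutive members of the list $S_+,\mathrm{Rev},S_-,\mathrm{Fwd}$, in this order, and does not end with $S_+$. For $0<t<T$, the equality $|A|=|B|$ holds exactly at the junctions.*

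*(iii) On a final Rev arc, $B=w(\ell-1)\sin\gamma$. On a final Fwd arc, $B=-w(\ell+1)\sin\gamma$.*

**Proof.** Part (iii) follows from the definition of $B$.

The equality $\dot Z=1$ forces $v=\cos\beta$ and $\dot\beta=-\sin\beta$. Hence, if $\sin\beta(t_1)=0$, the only optimal tail is straight and $B(t_1)=0$. Then $|B|<|A|$ and $\omega=0$ near $t_1$. So either $\sin\beta\equiv0$, in which case the lemma is clear, or $0<\beta<\pi$ throughout. Assume the latter.

(i) Since $u$ attains the maximum that defines $H$, we have $\dot H=\dot Av+\dot B\omega=-\kappa\dot Z$ almost everywhere. Thus

$$H(t)=H(T)+\kappa\big(Z(T)-Z(t)\big),\qquad 1/\sqrt2\le H(T)\le1.$$

The function $Z(t)-t/\sqrt2$ is maximal at $T$. Otherwise, switching to the head velocity $n/\sqrt2$ at a maximum point would increase $\Phi$. Hence $(T-t)/\sqrt2\le Z(T)-Z(t)\le T-t$, which proves (i). It also follows that $|v|+|\omega|=1$ almost everywhere.

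(ii) Once $\beta\le\pi/2$, this remains true. Otherwise, replace $(\beta,v,\omega)$ by $(\pi-\beta,-v,-\omega)$ at the later times when $\beta>\pi/2$. By (5), this increases $Z$ at those times and leaves it unchanged at all others.

While $\beta\le\pi/2$ we have $v\ge0$, so $B\le B(T)<0$ by (8). Near a zero of $B$ we therefore have $v=-1$ and $\dot B=(\kappa-w)\sin\beta$. At the last zero we must have $w>\kappa$, because $B$ is negative afterwards. Since $w$ decreases, $\dot B<0$ at every zero. So $B$ has at most one zero.

Put $\sigma=|B|-|A|$. The plan spins where $\sigma>0$ and is straight where $\sigma<0$. It passes through at most three phases.

- *$B>0$.* Here $\omega\ge0$ and $\omega-v=1$, so $\dot\sigma=(\kappa-w-\kappa\cot\beta)\sin\beta$. The bracket increases strictly, and $\sigma<0$ at the end of the phase. Thus $\sigma$ has at most one zero, where it passes from positive to negative.
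- *$B<0$ and $\beta>\pi/2$.* Here $v+\omega=-1$, so $\dot\sigma=w\sin\gamma+\kappa(\cos\gamma-\sin\gamma)$. At a zero of $\sigma$, (i) gives $\gamma\le\pi/4$, and hence $\dot\sigma>0$.
- *$\beta\le\pi/2$.* Here $\omega\le0$ and $v-\omega=1$, so $\dot\sigma=(\kappa\cot\beta-\kappa-w)\sin\beta$. The bracket increases strictly. If it is ever positive, then $\beta(T)<\pi/4$ and $\sigma(T)<0$. Thus $\sigma$ has at most one zero, where it passes from positive to negative.

Since $\sigma<0$ when $B=0$ and $\sigma>0$ when $\beta=\pi/2$, the phases join as stated. ∎

The next lemma rules out plans with two spins. For an initial bearing $\pi-\gamma$ with $0<\gamma\le\pi/4$, write $c=\cos\gamma$, $s=\sin\gamma$ and $G(t)=Z(t)-ct$. The *gain* of an input over pure reversing is

$$\Phi-cW(0)=\kappa\int_0^TG\,dt+G(T).$$

An $S_-$ arc of length $t$ that starts at $\pi-\gamma$ adds to $G$ the amount

$$g(t)=c-\cos(\gamma+t)-ct.$$

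This function decreases on $[0,\pi/2-2\gamma]$, increases on $[\pi/2-2\gamma,\pi/2]$, and decreases on $[\pi/2,\pi-\gamma]$. We need the three quantities

$$\begin{aligned}
M&=g(\pi/2)=s-(\pi/2-1)c,\\
m&=g(\pi-2\gamma)=(2-\pi+2\gamma)c,\\
I&=\int_0^{\pi/2}g=s-(1-\pi/2+\pi^2/8)c.
\end{aligned}$$

**Lemma 5.** *If a plan begins with Rev at angle $\gamma$ and continues with $S_-$, then $\tan\gamma\ge\pi/2-1$ and $B(0)<|A(0)|$. Consequently, no plan contains both $S_+$ and $S_-$.*

**Proof.** Let the Rev arc have length $\lambda>0$. Put $\tau=T-\lambda$ and $\hat g(t)=G(\lambda+t)$, and extend $\hat g$ slightly beyond $\tau$ by continuing the last arc. Moving the start of the spin gives inputs with gain

$$\chi(t)=\kappa\int_0^t\hat g+\hat g(t)$$

for $t$ near $\tau$. Optimality implies $\chi(\tau)\ge0$, $\chi'(\tau)=0$ and $\chi''(\tau)\le0$.

If the last arc is Fwd, then $\chi''(\tau)=\kappa\hat g'(\tau)$, so $\hat g$ does not increase on that arc. By Lemma 4(i), the spin has length at least $\pi/2$. If the last arc is $S_-$, then $\tau<\pi/2$ is impossible: $g(\tau)<0$ would give $\chi(\tau)<0$, and $g(\tau)\ge0$ would give $\chi'(\tau)>0$.

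In both cases, $\tau\ge\pi/2$, $\hat g=g$ on $[0,\pi/2]$, and $\hat g\le M$ on $[\pi/2,\tau]$. Therefore

$$\chi(\tau)\le M+\kappa\big(I+(\tau-\pi/2)M\big). \tag{9}$$

Moreover $M\ge0$, since otherwise $\hat g<0$ on $(0,\tau]$. This proves $\tan\gamma\ge\pi/2-1$, and hence $\gamma>0.518$.

Suppose now that $B(0)=|A(0)|=cw(0)$. Since $B(\lambda)=-cw(\lambda)$, (8) gives

$$\int_0^\lambda(w-\kappa)\,dt=\big(w(0)+w(\lambda)\big)\cot\gamma. \tag{10}$$

Equivalently, $\lambda\big(1-\kappa/w(\lambda/2)\big)=2\cot\gamma$. As $\kappa/w(\lambda/2)<2/(\lambda+\pi)$ and $2\cot\gamma<3.51$, we obtain

$$2\cot\gamma<\lambda<5.$$

We exhibit an input whose gain exceeds the bound (9). Put $c'=\cos(\gamma-0.1)$ and $\Delta=c'-c=2\sin(0.05)\sin(\gamma-0.05)$.

*Case 1: $\tan\gamma\le0.65$.* Here $\Delta\ge0.045$, $\cot\gamma-1\ge0.53$, $M\le0.067$ and $I<0$. Use $S_+$ for time $0.1$, and then Rev. This input satisfies

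$$G(t)\ge(t-1)\Delta-0.1c',$$

because equality holds for $t\ge0.1$ and $\dot G<\Delta$ before. By (10), its gain is at least

$$\begin{aligned}
&\Delta\big(W(0)-w(0)\big)-0.1c'w(0)\\
&\qquad=\Delta\big[(\cot\gamma-1)w(\lambda)+W(\lambda)\big]+w(0)\,(\Delta\cot\gamma-0.1c').
\end{aligned}$$

The last bracket is the value at $t=0.1$ of $(\cot\gamma-t)\cos(\gamma-t)-c\cot\gamma$. This function and its derivative vanish at $0$. On $[0,0.1]$, its second derivative has modulus at most $\sqrt{4+\cot^2\gamma}<2.8$. So the bracket is at least $-0.014$.

Now $w(\lambda)=1+\kappa\tau$, $W(\lambda)=\tau+\kappa\tau^2/2$ and $w(0)\le1+\kappa(\tau+5)$. The gain therefore exceeds the right side of (9) by at least $Y'(\tau)+\kappa Y(\tau)$, where

$$Y(\tau)=0.045\,(0.53\,\tau+\tau^2/2)-0.014\,(\tau+5)-0.067\,(\tau-\pi/2).$$

We have $Y(\pi/2)>0.0929-0.0920>0$ and $Y'(\pi/2)>0.094-0.081>0$, and $Y$ is convex. So the excess is positive.

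*Case 2: $\tan\gamma>0.65$.* Here $\gamma>0.576$, so $m>0$, $\Delta\ge0.05$ and $c'\le0.89$. The difference $M-m=s-c+(\pi/2-2\gamma)c$ decreases in $\gamma$ and is below $0.058$.

Put $t_m=\pi-2\gamma$. Since $2\cot\gamma+2\gamma\ge2+\pi/2$ on $(0,\pi/4]$, we have

$$T-t_m-2\ge\tau-\pi/2\ge0.$$

Use $S_-$ from time $0$ to $t_m+0.1$, and then Fwd. For this input $G=g$ on $[0,t_m]$, and $g\ge m>0$ on $[\pi/2,t_m]$. For $t\ge0$, the slope comparison used in Case 1 gives

$$G(t_m+t)\ge m+(t+1)\Delta-0.1c'\ge m+0.05\,t-0.039.$$

So $G$ has a positive integral over $[t_m,t_m+2]$, and $G\ge m+0.061>M$ from $t_m+2$ on. The gain again exceeds the right side of (9).

Both cases contradict optimality, so $B(0)<|A(0)|$. If a plan contained both spins, its tail from the end of $S_+$ would violate this inequality. ∎

**Lemma 6.** *There is $T_c$ with $2<L(T_c)\le3$ and the following property. From the bearing $\pi-\gamma_-$, pure reversing is not a plan if $L\ge2$ and $T<T_c$, and it is the only plan if $T>T_c$.*

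**Proof.** For $L\ge2$, let $\Gamma(T)\ge0$ be the maximal gain from $\pi-\gamma_-(T)$. It is continuous in $T$. We use $c$ and $s$ with $\gamma=\gamma_-$.

No plan from this bearing contains $S_+$. Indeed, by Lemmas 4 and 5, such a spin of length $t_1$ would be followed by a final Rev arc. Its junction would satisfy $\cot(\gamma_--t_1)=\ell(t_1)-1<\cot\gamma_-$, which is impossible.

Call $T$ *turning* if some plan from $\pi-\gamma_-$ contains $S_-$. We claim that if $T$ is turning and $L>2$, then

$$\Gamma(T-\varepsilon)>\Gamma(T)\quad\text{for all small }\varepsilon>0. \tag{11}$$

Take such a plan and put $b=B(0)/w(0)$. Lemmas 4 and 5 give $-1\le b<c$. Delete the first $\varepsilon$ of its input, and apply the rest from the bearing $\pi-\gamma_-(T-\varepsilon)$. Since $d\gamma_-/dT=-L's^2$, (8) shows that $\Phi$ changes by

$$-\varepsilon\,w(0)\big[\max\{c,|b|\}+(b+s)L's^2\big]+o(\varepsilon).$$

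The value $cW(0)$ of pure reversing changes by the same expression with $b=c$. Hence

$$\Gamma(T-\varepsilon)-\Gamma(T)\ge\varepsilon\,w(0)\big[c-\max\{c,|b|\}+(c-b)L's^2\big]+o(\varepsilon).$$

The bracket is positive if $-c\le b<c$. If $b<-c$, then $L'>\frac12$ and $c\ge1/\sqrt2$ show that it is at least

$$c-1+\tfrac12s^2(1+c)=(1-c)\big[\tfrac12(1+c)^2-1\big]>0.$$

This proves (11).

Let $T_1$ be turning, and let $T<T_1$ with $L(T)\ge2$. By (11), the maximum of $\Gamma$ on $[T,T_1]$ is positive, so every maximum point is turning. By (11) again, the only maximum point is $T$. Thus $\Gamma(T)>0$. The supremum $T_c$ of the turning horizons therefore has the stated property, and it remains to locate it.

At $L=2$ we have $\gamma_-=\pi/4$, and a short final $S_-$ arc has positive gain. By continuity, $L(T_c)>2$.

At $L=3$ we have $\tan\gamma_-=\frac12$, so $M<0$ and $g<0$ on $(0,\pi-\gamma_-]$. By Lemma 5, a plan that contains $S_-$ begins with it. Its gain is negative unless the spin is followed by Fwd at an angle $\gamma_--z$ with $z>0$. In that case, let $t_1$ be the length of the spin and put $\Delta_z=\cos(\gamma_--z)-c\le sz-cz^2/2$. The gain is

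$$\kappa\int_0^{t_1}g+w(t_1)\big[m-cz+(1+\ell(t_1))\Delta_z\big].$$

Since $\ell\le3$ and $4s=2c$, the bracket is at most

$$m+c(z-2z^2)\le c\,\big(2-\pi+2\arctan\tfrac12+\tfrac18\big)<0.$$

So $\Gamma=0$ at $L=3$, and $L(T_c)\le3$. ∎

Put $\gamma_0=\gamma_+$ if $T<T_c$, and $\gamma_0=\gamma_-$ if $T\ge T_c$.

**Lemma 7.**

*(i) If two plans satisfy $\beta_1(0)<\beta_2(0)$, then $\beta_1(\delta)\le\beta_2(\delta)$.*

*(ii) A plan with $\beta(\delta)=\beta(0)$ is straight on $[0,\delta]$. If its initial angle exceeds $\gamma_0$, then it begins with Rev and satisfies $B<|A|$ on $[0,T]$.*

**Proof.** (i) We use the classical exchange argument for crossing minimizers. If (i) fails, the bearings first meet at some $t_1\in(0,T)$. Replace the tail of the first plan by that of the second. The result is again a plan. The two plans now share $A(t_1)$, $B(t_1)$ and the arc after $t_1$, but have different arcs before $t_1$. Each arc has at most one possible predecessor, so $t_1$ is a junction of exactly one plan. This contradicts Lemma 4(ii).

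(ii) By Lemma 5 the bearing is monotone, so it is constant on $[0,\delta]$. There are three possibilities.

- The plan is pure Fwd. Then $|B(0)|\le|A(0)|$ and Lemma 4(iii) give $\gamma\le\gamma_+\le\gamma_0$.
- The plan begins with Rev and contains $S_-$. Then $B<|A|$ by Lemmas 4(ii) and 5.
- The plan is pure Rev. By Lemma 4(iii), $B<|A|$ unless $\cot\gamma=L-1$. In that event Lemma 4(i) gives $L\ge2$ and Lemma 6 gives $T\ge T_c$, so $\gamma=\gamma_0$. ∎

We can now determine the margin.

**Theorem 2.** *Let $q_1=q_2$. For all $P$ and $0<\delta\le T$, the margin is*

*(i) $a\,f(L+1)$ if $T<T_c$;*

*(ii) $a\,f(L-1)$ if $T>T_c$.*

**Proof.** We show that the margin is $\cos\gamma_0$. Bearings at sampling instants are reflected into $[0,\pi]$.

*Boundedness.* Let $V<\cos\gamma_0$. Choose $\hat\gamma\in(\gamma_0,\pi/2)$ with $\cos\hat\gamma>V$. With $\gamma$ the angle of the actual bearing, put

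$$N=D\cos\big((\gamma-\hat\gamma)_+\big).$$

Then $D\sin\hat\gamma\le N\le D$. We claim that there are $\varepsilon>0$ and $D_*$ such that

$$D_k\ge D_*,\ \ |\alpha_{k+1}-\alpha_k|\le\varepsilon\quad\Longrightarrow\quad N_{k+1}-N_k\le-\tfrac12\delta(\cos\hat\gamma-V). \tag{12}$$

If not, there are violating steps with $D^j\to\infty$ and with changes of bearing that tend to zero. By Lemmas 3 and 7(ii), a subsequence converges to a plan that is straight on $[0,\delta]$. The weak limit of $v^j$ there is $1$ or $-1$, an extreme value, so $v^j$ converges in $L^1[0,\delta]$.

If the limit angle is at most $\gamma_0$, then $N=D$ throughout the step for large $j$, and (4) gives the decrease in (12).

Otherwise, Lemma 7(ii) gives $v^j\to-1$ and $B^j<|A^j|$ for large $j$. The latter inequality forces $\omega^j\le0$. For $\pi/2<\alpha<\pi$, (4) yields

$$\dot N\le V+v\cos\big(\min\{\gamma,\hat\gamma\}\big)+D\,\omega\sin\big((\gamma-\hat\gamma)_+\big).$$

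The last term is nonpositive, and integration again gives the decrease in (12). This contradiction proves the claim.

It remains to count the other steps. By Lemma 3, after enlarging $D_*$, each pair $(\alpha_k,\alpha_{k+1})$ in a run is within $\varepsilon/8$, in both coordinates, of the pair $(\beta(0),\beta(\delta))$ of some plan.

Suppose that $\alpha_{k+1}>\alpha_k+\varepsilon$. If a later step $i$ of the run has $\alpha_i\ge\alpha_k+3\varepsilon/4$, then its plan starts above the plan of step $k$. Lemma 7(i) gives

$$\alpha_{i+1}\ge\alpha_{k+1}-\varepsilon/4\ge\alpha_k+3\varepsilon/4.$$

By induction, the bearing stays at or above $\alpha_k+3\varepsilon/4$ at all remaining sampling instants of the run. So a run has at most $4\pi/(3\varepsilon)$ increases larger than $\varepsilon$. The same argument bounds the number of such decreases. Lemma 1 now gives (3).

*Divergence.* Let $\cos\gamma_0<V'<V$, and use Lemma 2. We work near the bearing $\gamma_+$ in case (i), and near $\pi-\gamma_-$ in case (ii). Upper and lower signs refer to these two cases.

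From this bearing, the only plan is straight. In case (ii) this is Lemma 6. In case (i), a final spin would need $\gamma(T)\ge\pi/4$. A spin of length $t_1$ followed by Fwd would need $\cot(\gamma_+-t_1)=\ell(t_1)+1<\cot\gamma_+$. Both are impossible.

Since $\gamma_0<\pi/4$, compactness as in Lemma 3 gives a small $\varepsilon>0$ such that every plan with initial angle in

$$\mathcal I=[\gamma_0-\varepsilon,\gamma_0+\varepsilon]$$

keeps its angle below $\pi/4$. We also require $2\varepsilon<\gamma_0$ and $\cos(\gamma_0-2\varepsilon)<V'$.

Such a plan is either straight, or it reduces its angle by an initial spin of length $t_1$ and is then straight. By Lemma 4(iii), the first form requires $\gamma(0)\le\gamma_0$. The second requires $\cot\gamma(t_1)=\ell(t_1)\pm1<\cot\gamma_0$. Consequently,

$$\gamma(\delta)=\gamma(0)\ \text{ if }\gamma(0)\le\gamma_0,\qquad \gamma_0<\gamma(\delta)<\gamma(0)\ \text{ if }\gamma(0)>\gamma_0. \tag{13}$$

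We claim that, for large $D_*$, an actual step that starts with its angle in $\mathcal I$ also ends there. Otherwise, take violating steps with $D_*\to\infty$. By Lemma 3 and (13), along a subsequence their initial and final angles tend to $\gamma_0-\varepsilon$.

The limit plan is straight. It satisfies $|B|<|A|$ on $[0,T]$, because $|\ell\pm1|\le L\pm1=\cot\gamma_0$. By Lemma 3, for large $j$ the applied input is therefore exactly straight. Equation (4) and Lemma 2 then give

$$D\dot\gamma\ge\sin\gamma-C/D_*>0.$$

So the angle increases during the step and cannot leave $\mathcal I$ at its lower end. This proves the claim.

Start far away with angle $\gamma_0$. By induction, the angle lies in $\mathcal I$ at every sampling instant and, by Lemma 3, is at least $\gamma_0-2\varepsilon$ in between. In every step,

$$\dot D\ge V'-\cos(\gamma_0-2\varepsilon)-C/D_*>0.$$

Hence $D\to\infty$. ∎

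**Remark 3.** The margin increases with $T$ on each side of $T_c$, and $a-\mu\sim a/(2L^2)$ as $T\to\infty$. Across $T_c$ it falls from more than $af(3)>0.948a$ to at most $af(2)<0.895a$. At $T=T_c$, the proof gives only boundedness for $V<af(L-1)$ and divergence for $V>af(L+1)$.

**Remark 4.** The two signs come from the head offset. Aligning a forward-moving robot brings its head closer to the reference, whereas aligning a reversing robot moves its head away. The controller therefore accepts a larger misalignment in reverse. A horizon longer than $T_c$ lets it maintain this slower motion indefinitely.

The last theorem strengthens boundedness to ISS. It does not need the condition $p_iq_i<1/4$.

**Theorem 3.** *Let $q_1=q_2$, $T\ne T_c$, $\bar v<a/\sqrt2$, and $\bar v+\bar\eta<\mu$ with $\mu$ as in Theorem 2. There are a $\mathcal{KL}$ function $\varphi$ and a constant $C$ such that, for every $\eta\le\bar\eta$ and every initial state,*

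$$\|e(t)\|\le\varphi(\|e(0)\|,t)+C\eta.$$

**Proof.** Put $b=1/\sqrt2-\bar v>0$. In the prediction, every error velocity with $\|\dot e\|\le b$ can be realized, and $\|u_{rf}\|=\|\dot e\|$. Let $J_k^*$ be the optimal cost and $\tilde e$ the optimal predicted error on $[0,T]$. The one-dimensional Sobolev inequality and comparison with a constant error give

$$c_0\max_{[0,T]}\|\tilde e\|^2\le J_k^*\le C\|e_k\|^2. \tag{14}$$

The number $z=\|\tilde e(T)\|$ is the minimum of $\|\tilde e\|$. Otherwise, holding the error constant from a minimum point on would lower the cost.

Extend the prediction to $[T,T+\delta]$ by moving the error toward zero at the speed

$$\nu=\min\Big\{b,\ \frac{z}{\delta+2\max\{p_1,p_2\}}\Big\}.$$

The added stage cost and the change of terminal cost sum to at most $\delta qz^2-\delta\nu z/2$. Use the resulting input on $[\delta,T+\delta]$ as a candidate at $t_{k+1}$. The disturbance does not affect the heading. It only translates the predicted error by a vector of norm at most $\eta\delta$. Hence

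$$J_{k+1}^*-J_k^*\le-\int_0^\delta\Big[q\big(\|\tilde e\|^2-z^2\big)+c_0\|\dot{\tilde e}\|^2\Big]dt-\tfrac12\delta\nu z+C\eta\,(\|e_k\|+\eta).$$

If $z\ge\|e_k\|/4$, then $\nu z\ge c_0\min\{\|e_k\|,\|e_k\|^2\}$. If $z<\|e_k\|/4$, then on $[0,\delta]$ either $\|\tilde e\|\ge\|e_k\|/2$ throughout, or $\tilde e$ travels at least $\|e_k\|/2$. Either way the integral is at least $c_0\|e_k\|^2$. Thus

$$J_{k+1}^*-J_k^*\le-c_0\min\{\|e_k\|,\|e_k\|^2\}+C\eta\,(\|e_k\|+\eta).$$

Take $\eta_0$ small and $C_1$ large, and let $\eta\le\eta_0$. If $\|e_k\|\ge C_1\eta$, the last term is at most half of the decrease. If $\|e_k\|<C_1\eta$, then $J_{k+1}^*\le C\eta^2$. Together with (14), the standard comparison argument [15] gives the assertion at the sampling instants. Between them, $\|e(t)\|\le C\|e_k\|+\eta\delta$ by (14).

For $\eta_0<\eta\le\bar\eta$, apply (3) with the bound $\bar\eta$. Its first term is dominated by a $\mathcal{KL}$ function, and its constant term is at most $C\eta/\eta_0$. ∎

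## 5 Numerical example

The robot simulated in [1] has $a=0.13$ m/s, $\rho=0.0267$ m, $q_1=q_2=0.2$ and $\bar v=0.015$ m/s. The table evaluates (1) and (2) for these values; it is not a simulation. The branch is identified by $2<L(T_c)\le3$.

| $T$ (s) | $L$ | Branch | $\mu/a$ | Threshold $\mu-\bar v$ for $\eta$ (m/s) |
|---|---|---|---|---|
| 0.2 | 0.938 | $T<T_c$ | 0.889 | 0.1005 |
| 0.4 | 1.813 | $T<T_c$ | 0.942 | 0.1075 |
| 0.8 | 3.423 | $T>T_c$ | 0.924 | 0.1052 |
| 2.0 | 7.574 | $T>T_c$ | 0.989 | 0.1135 |

At $T=2$ s, the feasibility conditions of [1] allow $\eta$ up to about $0.0043$ m/s with the terminal radius used there. With the same terminal gains, no terminal radius allows more than $0.025$ m/s. Without the state constraints, the same cost gives global ISS for every bound below the threshold of about $0.1135$ m/s, and the error can diverge above it.

Doubling the horizon from $0.4$ s to $0.8$ s lowers the threshold. Any increase of $q_2$ alone raises the threshold for boundedness to $0.115$ m/s at every horizon. Any increase of $q_1$ alone makes the margin zero.

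## 6 Conclusion

For nominal MPC with the head-point cost of [1] and no state constraints, we have found the exact global disturbance margin. The result covers all positive diagonal weights, sampling periods and horizons, except the single horizon $T_c$ at equal weights. The margin reaches the physical limit exactly when the lateral error is weighted more than the longitudinal error. At equal weights it is not monotone in the horizon.

The results assume global optimization over continuous-time inputs, and zero-order-hold implementations are not covered. They determine when the error stays bounded, but do not give the size of the ultimate bound.
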